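# A Tomographic Approach to Interpretable Machine Learning: When One-Feature Plots Determine the Black Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box predictors are commonly explained by plots that vary one feature at a time, although such plots are regarded as blind to interactions. We determine what they reveal in the two-piece model of Sani, Lee, Nabi and Shpitser, where an interpretable function is augmented by an unrestricted function of $d$ linear combinations of $p$ further features. For a generic model with $d\ge2$ there is an exact threshold,
$$p_d=\Big\lceil \tfrac12\Big\{\tbinom{2d+2}{d}-d^2-1\Big\}\Big\rceil\sim \frac{2\cdot4^d}{\sqrt{\pi d}}.$$
The plots leave a continuum of possible index spaces if $d<p<p_d$, finitely many if $p=p_d$, and exactly one if $p>p_d$. This holds for partial dependence plots with independent features, and also for the plots that explain a single prediction. Above the threshold, the plots determine all average interactions up to an order that grows like $p^{1/(d-1)}$. With further features, they also reveal which features belong to the interpretable piece. Finally, we find the statistical price of this information. For Gaussian features in high dimensions, consistent recovery is possible if and only if the sample size behind each plot satisfies $n/p^{d+1}\to\infty$.

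## 1 Introduction

A complex prediction model usually reaches its users as a collection of curves, one for each feature. Partial dependence plots [9], individual conditional expectation (ICE) curves [10], and the shape functions of an additive surrogate all have this form. They are easy to read, but very different models can produce the same curves. A user would like to know when the curves are a complete account of the model.

Sani et al. [21] cite the lack of guarantees for post-hoc explanations as a reason to build structure into the model. They add to an interpretable function an unrestricted residual that depends on a low-dimensional projection of the remaining features, and estimate the projection by semiparametric dimension reduction [16]. The residual is left uninterpreted. We ask whether its low dimension is itself enough to supply the missing guarantee.

Three lines of work bear on this question. The first studies the limits of explanations. Broad classes of feature attributions cannot determine simple properties of a sufficiently rich model [5], and partial dependence plots can be manipulated [2]. In the other direction, gradients at many chosen inputs determine certain two-layer networks [18].

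The second line concerns a single index. Chow's theorem says that a linear threshold function is determined by its mean and main effects [8]. This makes it learnable from examples that each reveal one feature [4, 19]. Similarly, average derivatives determine the direction of a single-index regression [22]. Standard methods for several indices use more information, such as mixed derivatives or transformations of the outcome [6, 13, 14, 15].

The third line is tomography with unknown viewing directions [3, 11, 20]. There, the $k$th moment of a projection is a polynomial of degree $k$ in its direction, and this can be used to recover the directions [3, 11]. We borrow that idea. Those works treat rigid views of an object in two or three dimensions. In our problem the dimension is arbitrary, and each view has an unknown scale as well as an unknown direction.

In this paper we prove an analogue of Chow's theorem for several indices and an unrestricted link. We find the exact number of features at which the index space becomes finitely determined, and show that one more feature makes it unique. We also find the exact order of the sample size needed in high dimensions. To our knowledge, neither threshold was previously known for any $d\ge2$.

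Section 2 motivates the problem. Section 3 defines the model and its curves. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the Supplement.

## 2 The Tradeoff Between Simplicity And Completeness

Consider the task studied in [21], predicting length of stay in intensive care. A few familiar risk factors enter the model additively, and many other measurements enter through a black box. A clinician is shown one curve per feature. Can she tell which measurements act together, and which curves describe an effect that is the same for every patient?

Without a restriction on the black box she cannot. With independent features, the partial dependence plots of any model are also those of a purely additive model. That additive model, however, typically varies in all $p$ directions. If the black box uses only $d$ directions, its $p$ curves are views of one function of $d$ variables, and they must be consistent with one another.

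The same question arises in the fitting procedure of [21]. Its instruments are coordinatewise powers $X_j,X_j^2,\ldots$. When the residual is fitted as a conditional mean, the estimating equation requires the fitted and true surfaces to have the same inner product with each power. The procedure thus minimizes a discrepancy between one-feature curves. It also uses complete records to refit the residual, whereas we ask what the curves determine by themselves.

## 3 Sufficient Dimension Reduction and One-Feature Explanations

Let $S$ be the set of interpretable features, and label the remaining features $x_{\rm uint}=(x_1,\ldots,x_p)$. We write $\mathcal M(S,d)$ for the class of regression surfaces
$$f(x)=\sum_{j\in S}h_j(x_j)+r(\gamma^Tx_{\rm uint}),\qquad \gamma\in\mathbb R^{p\times d}.$$
The choice $h_j(x_j)=\psi_jx_j$ gives the model fitted in [21]. We call $r$ the *link* and the column space $V$ of $\gamma$ the *index space*. The rows of $\gamma$ are $\gamma_1,\ldots,\gamma_p\in\mathbb R^d$. Rank-deficient $\gamma$ is allowed, so the class includes all smaller structural dimensions. Throughout, $p>d\ge2$, and primes label a competing model.

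Let $X$ have a reference distribution $\mu$. We consider two kinds of curves $c_j$, and attach to each curve a sequence of *moments* $y_{jk}$, $k\ge1$.

**Setting A: shift curves.** Here $\mu$ is any compactly supported distribution, and $r$ and the $h_j$ are arbitrary $C^\infty$ functions. Set
$$c_j(t)=\mathbb E f(X+te_j),\qquad y_{jk}=c_j^{(k)}(0).$$
If $\mu$ is a point mass, these are the ICE curves of one prediction. If $\mu$ is the empirical distribution of a dataset, they give the average effect of adding $t$ to a feature. No independence is assumed. Curves are said to converge if all their derivatives converge uniformly on compact sets.

**Setting B: partial dependence.** Here the features are independent. Each has a positive $C^\infty$ density $\rho_j$, satisfies $\mathbb Ee^{\epsilon|X_j|}<\infty$ for some $\epsilon>0$, and has square-integrable scores $\ell_{jk}=(-1)^k\rho_j^{(k)}/\rho_j$ of all orders. Gaussian and logistic features qualify. The terms of $f$ need only be square integrable. Set
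$$c_j(t)=\mathbb E[f(X)\mid X_j=t],\qquad y_{jk}=\mathbb E[c_j(X_j)\ell_{jk}(X_j)].$$
Up to constants, these curves are also the shape functions of the best additive approximation to $f$. Convergence of curves is in $L^2(\rho_j)$.

A *form* is a homogeneous polynomial. The forms of degree $k$ in $d$ variables make up a space of dimension
$$N_k=\binom{d+k-1}{d-1}.$$
The next lemma is a version of the higher-order Stein identity used in [13].

**Lemma 1.** *In either setting, there are real forms $P_k$ of degree $k$ such that*
$$y_{jk}=P_k(\gamma_j),\qquad 1\le j\le p,\quad k\ge1. \tag{1}$$
*Put $P_0=\mathbb E\,r(\gamma^TX_{\rm uint})$, and fix $\gamma$ of rank $d$. Each $P_k$ can be taken to depend linearly and continuously on $r$, with $P_k(u)=\mathbb E[\partial_u^kr(\gamma^TX_{\rm uint})]$ for polynomial $r$. For every $D$, the map $r\mapsto(P_0,\ldots,P_D)$ is a bijection from polynomials of degree at most $D$ to tuples of real forms of degrees $0,\ldots,D$.*

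Both the forms $P_k$ and the points $\gamma_j$ in (1) are unknown. We call $y_j=(y_{j1},\ldots,y_{j,d+2})$ the *signature* of feature $j$.

## 4 Recovering the Interpretable Model

A statement holds for *generic* $f$ if it holds whenever a certain nonzero polynomial in $\gamma$ and the coefficients of $P_1,\ldots,P_{d+2}$ does not vanish. This polynomial depends only on $p$ and $d$. By Lemma 1, for almost every $\gamma$, any link becomes generic after adding almost any polynomial of degree at most $d+2$. Competing models are never assumed to be generic.

Define
$$p_d=\Big\lceil \tfrac12\Big\{\tbinom{2d+2}{d}-d^2-1\Big\}\Big\rceil .$$

**Theorem 1.** *Let $f\in\mathcal M(S,d)$ be generic, in either setting.*

*(a) If $p>p_d$, every member of $\mathcal M(S,d)$ with the same curves as $f$ has index space $V$. A basis of $V$ is given by a fixed rational function of the signatures. If the curves of a sequence in $\mathcal M(S,d)$ converge to those of $f$, then its index spaces converge to $V$.*

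*(b) If $p=p_d$, the members of $\mathcal M(S,d)$ with the same curves as $f$ have finitely many index spaces.*

*(c) If $p<p_d$, there is a manifold of $d$-dimensional subspaces through $V$, of dimension at least*
$$d(p-d)-\sum_{k\ge1}(p-N_k)_+>0,$$
*each of which is the index space of models with curves arbitrarily close to those of $f$. If $r$ is a polynomial, the curves can be matched exactly.*

In words, the curves determine the directions used by the black box until $d$ reaches about $\log_4p$, and no further. Part (a) uses only $d+2$ numbers per curve, while part (c) applies to the entire curves. Since competitors may have smaller rank, part (a) also identifies $d$ as the least dimension compatible with the curves.

In Setting B, suppose that $\mathbb E[Y\mid X]=f(X)$. Then $y_{jk}=\mathbb E[Y\ell_{jk}(X_j)]$. For fixed $p>p_d$, known densities and finite variances, inserting sample means into the rational function gives a $\sqrt n$-consistent estimator of $V$ with no nonparametric fitting.

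In [21] the analyst chooses which features are interpretable. With enough features, the curves determine this partition too. Write $P=(P_1,\ldots,P_{d+2})$.

**Corollary 1.** *Let $f\in\mathcal M(S,d)$ be generic, with $p>p_d+|S|$. Suppose that $y_j\notin P(\mathbb R^d)$ for each $j\in S$. This holds for almost every value of $y_j$, and whenever $h_j$ is linear with nonzero slope. If $f'\in\mathcal M(S',d)$ has the same curves and $|S'|\le|S|$, then $S'=S$ and $V'=V$.*

The curves also determine much of the link. Let $k_*=\max\{k:N_k\le p\}$, which satisfies $k_*+2>p^{1/(d-1)}$.

**Corollary 2.** *Let $f\in\mathcal M(S,d)$ be generic, with $p>p_d$, and let $f'\in\mathcal M(S,d)$ have the same curves. Then $f'$ can be written with the same $\gamma$, and $P'_k=P_k$ for $1\le k\le k_*$. That is, the two residuals have the same average partial derivatives, including mixed ones, of orders $1,\ldots,k_*$. In Setting B with standard Gaussian features,*
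$$\mathbb E(f-f')^2\le\frac{\mathbb E|\nabla(f-f')|^2}{k_*+1},$$
*and equality holds for some such $f'\ne f$ with $f'-f$ a polynomial.*

For structured links it is useful to replace genericity of the forms by an explicit condition. Let $\mathcal K$ be a finite set of positive integers, and view $P_{\mathcal K}=(P_k)_{k\in\mathcal K}$ as a map on $\mathbb C^d$. We call it *regular* if:

- **(R1)** its components have no common zero other than the origin;
- **(R2)** $P_{\mathcal K}^{-1}(P_{\mathcal K}(z))=\{z\}$ for all $z$ outside a proper algebraic subset of $\mathbb C^d$.

**Theorem 2.** *Fix a real regular tuple $P_{\mathcal K}$, and let $p>\sum_{k\in\mathcal K}N_k$. Suppose that $f\in\mathcal M(S,d)$ has these forms, and that $\gamma$ lies outside a certain proper algebraic set determined by them. Then every member of $\mathcal M(S,d)$ with the same moments in degrees $\mathcal K$ has index space $V$.*

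**Lemma 2.** *Let $\mathcal K$ consist of at least $d+1$ consecutive positive integers.*

*(a) A generic tuple $P_{\mathcal K}$ is regular, and any $d$ of its components satisfy (R1). The same holds for a generic tuple of the special form $P_k(z)=\sum_i a_{ik}z_i^k$.*

*(b) For a generic tuple, the Jacobian $DP_{\mathcal K}$ has rank $d$ outside an algebraic set of codimension at least $\min(d,|\mathcal K|-d+1)$.*

With $\mathcal K=\{1,\ldots,d+1\}$, Theorem 2 needs $\binom{2d+1}{d}=(1+O(1/d))p_d$ features. With $\mathcal K=\{2,\ldots,d+2\}$, it applies even when all features also enter linearly, as in [23], since linear terms affect only the first moments.

We now consider estimated curves in high dimensions. Take Setting B with $X_{\rm uint}\sim N(0,I_p)$, and omit the interpretable piece, which only adds a constant to $c_1,\ldots,c_p$. Fix $d$ and $r$, and draw $\gamma$ uniformly among matrices with orthonormal columns. The forms $P_k$ then depend only on $r$. Independently for each feature, we receive data under one of two schemes.

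1. **Noisy curves.** We observe $c_j$ in Gaussian white noise of level $n^{-1/2}$ in $L^2(N(0,1))$.
2. **Binary outcomes.** The link takes values in a compact subinterval of $(0,1)$, and $\Pr(Y=1\mid X)=f(X)$. We observe $n$ independent copies of $(X_j,Y)$.

The second scheme is the restricted focus of attention model of [4]. Let $\Pi=\gamma\gamma^T$, and let $\widehat\Pi$ denote an estimated orthogonal projection of rank $d$.

**Theorem 3.** *Let $p\to\infty$ under either scheme.*

*(a) If $n/p^{d+1}\to\infty$, there is an estimator, not depending on $r$, such that $\|\widehat\Pi-\Pi\|_F\to0$ in probability whenever $(P_1,\ldots,P_{d+1})$ is regular.*

*(b) If $n=O(p^{d+1})$ and $(P_1,\ldots,P_d)$ satisfies (R1), there is $\epsilon>0$ such that every estimator, even one that knows $r$, satisfies*
$$\Pr(\|\widehat\Pi-\Pi\|_F\le\epsilon)\to0 .$$

*(c) If $n=O(p^d)$, the conclusion of (b) holds for every link.*

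By Lemma 2, parts (a) and (b) both apply when the forms are generic, so the threshold $p^{d+1}$ is exact. For comparison, suppose that we have $n$ complete records with a binary outcome and that $P_2$ is nondegenerate. Principal Hessian directions [15] then recover $V$ once $n/p\to\infty$, by the usual operator norm bound for sample covariance matrices. Both experiments reveal $np$ feature values. Separating the features raises the exponent from $1$ to $d+1$.

## 5 Examples

### 5.1 The Size of the Threshold

| Structural dimension $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Threshold $p_d$ | 5 | 23 | 97 | 383 | 1483 |

For instance, six ICE curves from a single patient determine the index space of a generic two-index model on six features.

### 5.2 Regular Links

Let $\mathrm{He}_k$ be the monic Hermite polynomials. In the Gaussian setting, take
$$r(z)=z_1+\tfrac12\mathrm{He}_2(z_2)+\tfrac16\mathrm{He}_3(z_2).$$
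Its forms are $(z_1,z_2^2,z_2^3)$, a regular tuple. The slope and curvature of a curve leave the sign of $\gamma_{j2}$ undetermined. That sign is carried by a cubic term of size about $p^{-3/2}$, which explains the threshold $n\gg p^3$.

A projection pursuit link $r(z)=\sum_i r_i(z_i)$ has forms $P_k(z)=\sum_i a_{ik}z_i^k$. By Lemma 2, Theorems 2 and 3 apply to it for generic coefficients $a_{ik}$.

### 5.3 Links That Are Not Regular

Neither regularity condition can be dropped from Theorem 2. Take Setting A with $\mu$ a point mass at the origin.

The link $z_1^2+z_2^4$ satisfies (R1) but not (R2). Changing the sign of one row of $\gamma$ preserves every curve and generically changes $V$. The same ambiguity affects the link $z_1^2+z_2^2$ used in the simulations of [21].

The link $z_1+z_1^2z_2$ satisfies (R2) but not (R1). For every $p$, it has the same curves as the link $z_1+z_2^3$ with rows $\gamma'_j=(\gamma_{j1},(\gamma_{j1}^2\gamma_{j2})^{1/3})$.

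## 6 Conclusion

We have shown that a bound on structural dimension gives one-feature explanations a guarantee. For a generic model, they determine the index space once the number of features exceeds $p_d$, and fail to do so below $p_d$. Extracting this information from estimated partial dependence plots is expensive, with a sample size threshold of $p^{d+1}$.

At the single value $p=p_d$ we have proved finiteness but have not decided uniqueness. Partial dependence with discrete or dependent features remains open, as does the design of a practical algorithm near the sample size threshold.

## 7 Supplement

### 7.1 Facts from Algebraic Geometry

Varieties are complex, and a property is generic if it holds on a dense Zariski-open set. The real points of such a subset of affine space contain the nonvanishing set of a nonzero real polynomial. We use the following standard facts. For (F1)–(F3) see [12], and for (F4) see [7, Theorem 1.3.3 and Proposition 1.4.1].

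**(F1)** Polynomial images of constructible sets are constructible. A dense constructible set contains a dense open set.

**(F2)** Let $\mathcal A\to\mathcal B$ be a dominant morphism of irreducible varieties. Its differential has generic rank $\dim\mathcal B$. Every component of a generic fiber has dimension $\dim\mathcal A-\dim\mathcal B$, and a given proper closed subset of $\mathcal A$ meets a generic fiber in smaller dimension. If the morphism is injective on a dense open set, it is birational.

**(F3)** A tuple of forms satisfying (R1) defines a finite, hence proper, map. Its image is closed and has dimension $d$. If it also satisfies (R2), it is the normalization of its image. Every dominant morphism from $\mathbb C^d$ to that image then factors uniquely through it.

**(F4)** Let $R=\mathbb C[z_1,\ldots,z_d]$, and let $M$ be the cokernel of an injective map $R^d\to R^K$. If the matrix of this map loses rank only in codimension at least two, then $M$ is torsion-free. If it does so only in codimension at least three, then $M$ is reflexive: $M=M^{**}$, where $M^*=\mathrm{Hom}_R(M,R)$.

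### 7.2 Proofs of Lemmas 1 and 2

#### 7.2.1 Proof of Lemma 1

In Setting A, set $P_k(u)=\mathbb E[\partial_u^kr(\gamma^TX_{\rm uint})]$ and differentiate under the integral.

In Setting B, let $\rho$ be the density of $X_{\rm uint}$, and define a form on $\mathbb R^p$ by
$$F_k(a)=(-1)^k\int r(\gamma^Tx)\,\partial_a^k\rho(x)\,dx .$$
Each $\partial^\alpha\rho/\rho$ is, up to sign, a product of independent square-integrable scores. Hence $F_k$ depends continuously on $r\in L^2$.

By Cauchy–Schwarz, any polynomial times any derivative of $\rho$ is integrable. For polynomial $r$ we may therefore integrate by parts, obtaining
$$F_k(a)=\mathbb E[\partial^k_{\gamma^Ta}r(\gamma^TX_{\rm uint})].$$
Polynomials are dense in $L^2$ for the law of $\gamma^TX_{\rm uint}$, because that law has an exponential moment. Thus, for every $r$, the form $F_k(a)$ depends only on $\gamma^Ta$, and we can write $F_k(a)=P_k(\gamma^Ta)$. Since $\mathbb E\ell_{jk}(X_j)=0$, independence gives $y_{jk}=F_k(e_j)=P_k(\gamma_j)$.

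In both settings, if $r$ is a nonzero polynomial of degree $k$, then $P_k$ is $k!$ times its leading form. So $r\mapsto(P_0,\ldots,P_D)$ is injective on polynomials of degree at most $D$. It is bijective because the two spaces have equal dimension. ∎

#### 7.2.2 Proof of Lemma 2

(a) The following argument applies to both families of tuples. For fixed $z\ne0$, the vanishing of $d$ specified components at $z$ imposes $d$ independent linear conditions on the tuple. Since $z$ ranges over a projective space of dimension $d-1$, those components generically have no common nonzero root.

For (R2), first consider pairs $(z,z')$ whose vectors of coordinatewise $k$th powers differ for every $k\in\mathcal K$. For such a pair, $P_{\mathcal K}(z)=P_{\mathcal K}(z')$ imposes $|\mathcal K|$ independent conditions. For a generic tuple, these pairs therefore contribute a set of solutions of dimension at most $2d-|\mathcal K|<d$.

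Every other pair has $z'_i=\omega_iz_i$, where $\omega$ belongs to a finite set of vectors of roots of unity. Suppose that some $\omega_i\ne1$. Since $\mathcal K$ contains consecutive integers, $\omega_i^k\ne1$ for some $k\in\mathcal K$. The coefficient of $z_i^k$ in $P_k$ is generically nonzero, so $P_k(z')=P_k(z)$ confines $z$ to a hypersurface. This proves (R2).

(b) For fixed $z\ne0$, the linear map $P_{\mathcal K}\mapsto DP_{\mathcal K}(z)$ is onto the space of $|\mathcal K|\times d$ matrices. The matrices of rank less than $d$ have codimension $|\mathcal K|-d+1$. For a generic tuple, the nonzero points where the rank drops thus have at least this codimension. The origin has codimension $d$. ∎

### 7.3 Rigidity and Interpolation

Let $\mathcal P_{\mathcal K}$ be the space of complex tuples of forms with degrees $\mathcal K$. Put
$$\mathcal P=\mathcal P_{\{1,\ldots,d+2\}},\qquad w=\dim\mathcal P-d^2=\tbinom{2d+2}{d}-1-d^2,$$
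so that $p_d=\lceil w/2\rceil$. We will need
$$N_{d+2}\le w/2\le N_{d+3}. \tag{2}$$
For the first inequality, $w-2N_{d+2}=C_{d+1}-d^2-1$, where $C_j$ is the $j$th Catalan number. This is zero at $d=2$. From there on, $C_{d+1}$ at least doubles at each step, while $d^2+1$ at most doubles. The second inequality reads $5\le6$ at $d=2$. For $d\ge3$ it follows from $N_{d+3}=\frac d{d+3}\binom{2d+2}d$.

The first lemma says that a regular tuple is determined by its image, up to a linear change of variables.

**Lemma 3.** *Let $P,P'\in\mathcal P_{\mathcal K}$, with $P$ regular. If $P(z)\in P'(\mathbb C^d)$ for a Zariski-dense set of $z$, then $P'=P\circ B$ for an invertible matrix $B$. If both tuples are real, so is $B$.*

*Proof.* The closure of $P'(\mathbb C^d)$ is irreducible, has dimension at most $d$, and contains $P(\mathbb C^d)$. The two varieties are therefore equal. By (F3), there is a unique polynomial map $B$ with $P'=P\circ B$, and this map is dominant.

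For $\lambda\ne0$, the map $z\mapsto\lambda^{-1}B(\lambda z)$ satisfies the same identity. Uniqueness makes $B$ homogeneous of degree one, hence linear. It is invertible because it is dominant. In the real case, uniqueness also gives $\overline B=B$. ∎

The second lemma is the main step. The image of $P\in\mathcal P$ has codimension two, so passing through a point should impose two conditions on its $w$ parameters. We show that these conditions are as independent as possible. This is an interpolation property of a normal sheaf, of the kind studied for curves in [1].

**Lemma 4.** *Let $(P,u_1,\ldots,u_{p_d})\in\mathcal P\times(\mathbb C^d)^{p_d}$ be generic. If $Q\in\mathcal P$ satisfies $Q(u_j)\in\operatorname{im}DP(u_j)$ for every $j$, then $Q(z)=DP(z)Bz$ for some $d\times d$ matrix $B$.*

*Proof.* Where all $DP(u_j)$ have rank $d$, the dimension of the solution space is upper semicontinuous. The space always contains the $d^2$-dimensional family in the conclusion. It therefore suffices to prove the assertion at one such point.

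Fix $P$ such that both $P$ and $(P_1,\ldots,P_{d+1})$ satisfy Lemma 2(b). Take $u_1,u_2,\ldots$ with coordinates algebraically independent over the field generated by the coefficients of $P$. Every subcollection of these points is then generic.

Suppose first that $d\ge3$, and put $K=d+2$.

*Step 1: a graded module.* Let
$$M=R^K/(DP\cdot R^d).$$
This module has rank two and is reflexive by (F4). Give $(Q_1,\ldots,Q_K)$ degree $e$ when each $Q_k$ is a form of degree $e+k-K$. Then $M_e=0$ for $e<0$. With $N_k=0$ for $k<0$,
$$w_e:=\dim M_e=\sum_{i=0}^{d+1}N_{e-i}-dN_{e-d-1}.$$
In particular,
$$w_e=\tbinom{d+e}d\le2N_e\quad(0\le e\le d),\qquad w_{d+1}=\tbinom{2d+1}d-d,\qquad w_{d+2}=w .$$

An element $\sigma\in M$ has a value $\sigma(u_j)$ in the two-dimensional space $\mathbb C^K/\operatorname{im}DP(u_j)$. Let $m_e$ be the least $m$ such that no nonzero element of $M_e$ vanishes at $m$ of the points. It does not matter which points are used. The lemma asserts that $m_{d+2}\le p_d$. We prove by induction that
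$$m_e\le b_e:=\max\{N_e,\lceil w_e/2\rceil\},\qquad 0\le e\le d+2. \tag{3}$$
This suffices, since $b_{d+2}=p_d$ by (2).

*Step 2: a numerical inequality.* For $1\le a\le e\le d+2$,
$$N_a+b_{e-a}-1\le b_e. \tag{4}$$
Indeed, $N_k$ is convex in $k\ge0$ and $N_0=1$, so $N_a+N_{e-a}-1\le N_e$. This proves (4) whenever $b_{e-a}=N_{e-a}$, which includes all cases with $e-a\le d$.

The only other possibility is $a=1$, $e=d+2$ and $b_{d+1}=\lceil w_{d+1}/2\rceil$. Since $N_{d+2}\ge\binom{2d+1}2$ for $d\ge3$,
$$w_{d+2}-w_{d+1}=N_{d+2}-d^2+d-1\ge2(d-1).$$
This proves (4) in that case too.

*Step 3: imposing points.* Fix $e$, and assume (3) in smaller degrees. Let $W_m\subset M_e$ consist of the elements vanishing at $u_1,\ldots,u_m$. By algebraic independence, $\dim W_m-\dim W_{m+1}$ equals the dimension of the span of $W_m$ over $\mathbb C(z)$. This rank is at most two. It is positive whenever $W_m\ne0$, because $M$ is torsion-free.

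Let $m\ge0$ be the first index at which the rank is less than two, and put $t=\dim W_m=w_e-2m$. Then $m_e\le m+t$. If $t\le1$, we have $m+t=\lceil w_e/2\rceil$, and (3) follows. This includes the base case $e=0$.

*Step 4: the rank-one case.* Suppose that $t\ge2$, and let $\sigma_1,\ldots,\sigma_t$ be a basis of $W_m$. These elements have the same degree and are proportional over $\mathbb C(z)$. Clearing denominators in their ratios gives
$$\sigma_i=g_i\sigma_0,\qquad \sigma_0\in M\otimes_R\mathbb C(z),$$
where the $g_i$ are linearly independent forms of a common degree $a\ge1$ with no common factor.

For every $\lambda\in M^*$, all the products $g_i\lambda(\sigma_0)$ are polynomials. Unique factorization implies that $\lambda(\sigma_0)$ is a polynomial. Hence $\sigma_0\in M^{**}=M$. It is nonzero and has degree $e-a$, so $a\le e$.

Suppose that $\sigma_0$ vanishes at exactly $v$ of $u_1,\ldots,u_m$. By induction, $v\le b_{e-a}-1$. Every $g_i$ vanishes at the other $m-v$ points. Generic points impose independent conditions on forms of degree $a$ until no nonzero form remains, so $t\le N_a-(m-v)$. By (4),
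$$m_e\le m+t\le N_a+v\le N_a+b_{e-a}-1\le b_e .$$
This completes the induction.

Finally, let $d=2$, so that $p_d=5$. Apply the same construction to $\widetilde P=(P_1,P_2,P_3)$. The resulting module is torsion-free of rank one. The graded piece containing $(Q_1,Q_2,Q_3)$ has dimension $2+3+4-4=5$, and each point lowers this dimension by one. Thus $(Q_1,Q_2,Q_3)=D\widetilde P(z)Bz$ for some $B$.

Subtracting $DP(z)Bz$, we may assume that $Q=(0,0,0,Q_4)$. Since $D\widetilde P(u_j)$ is injective, the hypothesis gives $Q_4(u_j)=0$ at five generic points. A binary quartic with this property is zero. ∎

### 7.4 Proofs For Section 4

#### 7.4.1 Proof of Theorem 1

Define
$$\Phi_p:\mathcal P\times(\mathbb C^d)^p\to(\mathbb C^{d+2})^p,\qquad \Phi_p(P,u)=(P(u_1),\ldots,P(u_p)).$$
This map is invariant under the action $(P,u_j)\mapsto(P\circ B^{-1},Bu_j)$ of $GL_d(\mathbb C)$. The action preserves the column space of the matrix with rows $u_j$. By Lemma 1, models with the same curves give points in the same fiber of $\Phi_p$.

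**Part (b).** Put $m=p_d$. The kernel of the differential of $\Phi_m$ consists of the pairs $(Q,\dot u)$ with
$$Q(u_j)+DP(u_j)\dot u_j=0\quad\text{for all }j.$$
By Lemma 4, this kernel generically has dimension $d^2$. By (F2), every component of a generic fiber has dimension $d^2$, and contains a point at which $P$ is regular and the $u_j$ span $\mathbb C^d$.

The orbit of such a point has dimension $d^2$, since its stabilizer is trivial. The orbit is also closed. To see this, suppose that $(P\circ B_l^{-1},B_lu_j)$ converges. Then $B_l$ converges because the $u_j$ span, and $B_l^{-1}$ is bounded because $P$ is proper. The limit therefore lies in the orbit.

Since $GL_d(\mathbb C)$ is connected, it preserves each component of the fiber. Each component is consequently a single orbit. There are finitely many components, which proves (b).

**Part (a).** We pass from finiteness to uniqueness by adding one point, a pattern familiar from identifiability of secant varieties [17].

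Take generic $(P,u_1,\ldots,u_m)$, and choose a representative tuple $P^{(i)}$ from each of the finitely many orbits in its fiber. If $P^{(i)}$ is not of the form $P\circ B$ with $B$ invertible, Lemma 3 shows that
$$\{z:P(z)\in P^{(i)}(\mathbb C^d)\}$$
is not Zariski dense. A generic $u_{m+1}$ avoids all these sets.

It follows that $\Phi_p(P',u')=\Phi_p(P,u)$ forces $P'=P\circ B$ with $B$ invertible. Then $P(Bu'_j)=P(u_j)$, and (R2) gives $Bu'_j=u_j$ for all $j$ when the points are generic. Thus the set of points whose fiber is a single orbit is dense. It is constructible, so it contains a dense open set by (F1). This proves uniqueness.

Next restrict $\Phi_p$ to the slice where $u_1,\ldots,u_d$ are the standard basis vectors. A generic orbit meets this slice exactly once. By (F2), the restriction is birational onto the closure $\mathcal Y$ of the image of $\Phi_p$. Choose a dense open $\mathcal Y_0\subset\mathcal Y$ over which the fibers of $\Phi_p$ are single orbits and the inverse is given by one rational formula. We include $\Phi_p(P,\gamma)\in\mathcal Y_0$ in the definition of generic.

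The formula returns a basis of $V$. Taking its real part on real inputs makes it a real rational function. If the curves of a sequence of models converge to those of $f$, then their signatures converge within $\mathcal Y$ and eventually lie in $\mathcal Y_0$. Continuity of the formula gives convergence of the index spaces.

**Part (c).** Here $d<p<w/2$. Consider
$$\Delta(x)=d(x-d)-\sum_{k\ge1}(x-N_k)_+ .$$
This function is concave, vanishes at $d$, and has right derivative $d-1>0$ there. By (2), it also vanishes at $w/2$. Hence $\Delta(p)>0$. Inequality (2) also gives $1\le k_*\le d+2$.

For generic $\gamma$, evaluation of forms of degree $k$ at its rows is injective for $k\le k_*$ and surjective for $k=k_*+1$. Both properties persist in a neighborhood of $\gamma$. Surjectivity extends to all larger degrees, by multiplying by powers of a linear form that vanishes at no row.

Consider the real version of $\Phi_p$ that uses only degrees $1,\ldots,k_*$. Restrict it to matrices $\gamma'$ whose first $d$ rows equal those of $\gamma$. These matrices form a chart of the Grassmannian near $V$. By invariance, the restriction does not change the rank of the differential. That rank is locally constant at a generic point. The fiber through our model is therefore locally a manifold of dimension at least
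$$\sum_{k=1}^{k_*}N_k+d(p-d)-k_*p=\Delta(p).$$
By injectivity of evaluation, the forms on this fiber are smooth functions of $\gamma'$. So the fiber embeds locally in the Grassmannian. Each of its points gives $\gamma'$ and forms satisfying
$$P'_k(\gamma'_j)=P_k(\gamma_j)\qquad\text{for all }j \tag{5}$$
in degrees $1\le k\le k_*$.

Suppose that $r$ is a polynomial. For $k>k_*$, use surjectivity to choose the solution $P'_k$ of (5) nearest to $P_k$. It is zero when $k>\deg r$. Set $P'_0=P_0$. Lemma 1 provides a polynomial link $r'$ with these forms for the matrix $\gamma'$. Near $V$ the form $P'_2$ is close to $P_2$, hence nondegenerate, so $r'$ uses all $d$ directions.

Keep the same $h_j$. The curves of interpretable features are unchanged because $P'_0=P_0$. For any other feature, the difference between the two curves is a polynomial. In Setting A, all its derivatives, including the zeroth, vanish at zero. In Setting B, they all have mean zero. In either case the polynomial is zero.

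For general $r$, choose polynomials $r_l\to r$, in $C^\infty$ for Setting A or in $L^2$ for Setting B. By Lemma 1, we may add corrections tending to zero so that each $r_l$ has the same $P_0,\ldots,P_{d+2}$ as $r$. The manifold above is then the same for all $l$. Each of its subspaces reproduces the curves for $r_l$ exactly, and those curves converge to the curves of $f$. ∎

#### 7.4.2 Proofs of Corollaries 1 and 2

For Corollary 1, require the single-orbit conclusion above for every subset of more than $p_d$ rows. This is a finite collection of generic conditions.

At least $p-|S|>p_d$ features are uninterpretable in both models. Using those features gives $P'=P\circ B$. The matrix $B$ is real because it maps a real spanning set to real vectors. If $j\in S\setminus S'$, then
$$y_j=P'(\gamma'_j)\in P(\mathbb R^d),$$
contrary to assumption. Hence $S\subset S'$, and so $S=S'$. Theorem 1 gives $V'=V$.

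The set $P(\mathbb R^d)$ is Lebesgue null in $\mathbb R^{d+2}$. A linear $h_j$ has signature $(\psi_j,0,\ldots,0)$. By Lemma 2(a), this belongs to $P(\mathbb R^d)$ only if $\psi_j=0$. ∎

For Corollary 2, Theorem 1 lets us write both models with the same $\gamma$. Then $P_k-P'_k$ vanishes at $p$ generic points, so it is zero for $1\le k\le k_*$. The stated lower bound on $k_*$ follows from $p<N_{k_*+1}\le(k_*+2)^{d-1}$.

In the Gaussian case, equality of the curves makes each $h_j-h'_j$ constant and gives $\mathbb Ef=\mathbb Ef'$. The forms $F_k$ in the proof of Lemma 1 encode the Hermite coefficients. Thus $f-f'$ has no Hermite component of degree at most $k_*$. The inequality follows from the identity $\mathbb E|\nabla g|^2=\sum_kk\,\mathbb Eg_k^2$, where $g_k$ is the Hermite component of $g$ of degree $k$.

For equality, choose a nonzero real form $Q$ of degree $k_*+1$ that vanishes at all the rows. One exists because $N_{k_*+1}>p$. Add to $f$ the Hermite polynomial of that degree with coefficient form $a\mapsto Q(\gamma^Ta)$. It depends only on $\gamma^Tx_{\rm uint}$, and all its curves vanish. ∎

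#### 7.4.3 Proof of Theorem 2

Write $P=P_{\mathcal K}$, and consider the constructible set
$$\mathcal Z=\{(P',u_1,\ldots,u_p):\ P'\in\mathcal P_{\mathcal K}\setminus(P\circ GL_d),\ \ P(u_j)\in P'(\mathbb C^d)\text{ for all }j\}.$$
For fixed $P'$, Lemma 3 confines each $u_j$ to a set of dimension at most $d-1$. Hence
$$\dim\mathcal Z\le\sum_{k\in\mathcal K}N_k+p(d-1)<pd .$$
The projection of $\mathcal Z$ to $(\mathbb C^d)^p$ therefore lies in a proper algebraic set. Exclude that set, along with the matrices having a row in the exceptional set of (R2).

For any remaining $\gamma$, a competitor must have $P'=P\circ B$ with $B$ real and invertible. Then $P(B\gamma'_j)=P(\gamma_j)$ gives $B\gamma'_j=\gamma_j$ for every $j$. Thus $V'=V$. ∎

#### 7.4.4 Proof of Theorem 3

Write $\gamma=G(G^TG)^{-1/2}$, where the rows $g_1,g_2,\ldots$ of $G$ are independent $N(0,I_d)$ vectors. Then $V$ is the column space of $G$, and $\gamma$ is independent of $G^TG$.

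Let $T_k$ be the Hermite coefficient tensors of $r$, so that $P_k(a)=\langle T_k,a^{\otimes k}\rangle$ and $\sum_k\|T_k\|^2/k!=\mathbb Er^2$. A feature with row $a$, $|a|\le1$, has the curve
$$c_a(t)=\mathbb E\,r\big(at+(I-aa^T)^{1/2}Z\big)=\sum_{k\ge0}\frac{P_k(a)}{k!}\mathrm{He}_k(t),\qquad Z\sim N(0,I_d).$$
Let $\mathbb Q_a$ be the law of its data. Under either scheme,
$$\mathrm{KL}(\mathbb Q_a,\mathbb Q_b)\le Cn\|c_a-c_b\|_2^2=Cn\sum_{k\ge1}\frac{\{P_k(a)-P_k(b)\}^2}{k!}. \tag{6}$$
For $|a|,|b|\le1/2$, we have $\|a^{\otimes k}-b^{\otimes k}\|\le k2^{1-k}|a-b|$. Hence
$$\mathrm{KL}(\mathbb Q_a,\mathbb Q_b)\le Cn|a-b|^2. \tag{7}$$
Both schemes also provide estimates $\widehat y_{jk}$ with mean squared error at most $k!/n$. In the first, use the observed Hermite coefficient. In the second, use the sample mean of $Y\mathrm{He}_k(X_j)$.

**Part (a).** Put $P=(P_1,\ldots,P_{d+1})$ and
$$u_j=\sqrt p\,\gamma_j,\qquad \xi_j=(p^{k/2}\widehat y_{jk})_{k=1}^{d+1},\qquad \eta=(p^{d+1}/n)^{1/2}\to0 .$$
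By homogeneity,
$$\mathbb E\,\frac1p\sum_j|\xi_j-P(u_j)|^2\le C\eta^2. \tag{8}$$
For a real tuple $P'$, define
$$\kappa(P')=\|P'\|+\Big(\min_{u\in\mathbb R^d,\,|u|=1}|P'(u)|\Big)^{-1},$$
using any norm on the coefficients. By (R1), $\kappa(P)<\infty$.

Consider the pairs $(P',u')$ with rational entries that satisfy
$$\frac1p\sum_j|\xi_j-P'(u'_j)|^2<\eta .$$
In a fixed enumeration, select the first pair $(\widehat P,\widehat u)$ whose $\kappa$ is within one of the infimum. Let $\widehat\Pi$ project onto the column space of $\widehat u$. If this does not define a rank-$d$ projection, use a fixed one.

By (8), the true pair satisfies the inequality with probability tending to one. Any subsequence therefore has a further subsequence along which, almost surely, it does so eventually. It suffices to prove almost sure convergence along the latter. There $\kappa(\widehat P)\le\kappa(P)+1$ eventually. Since $u_j=(G^TG/p)^{-1/2}g_j$, the strong law gives
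$$\frac1p\sum_j|\widehat P(\widehat u_j)-P(g_j)|^2\to0. \tag{9}$$

Homogeneity implies $|\widehat u_j|\le1+\kappa(\widehat P)|\widehat P(\widehat u_j)|$. By (9), the empirical laws of $(g_j,\widehat u_j)$ thus have uniformly integrable second moments. They are relatively compact, as is the sequence $\widehat P$.

Take any joint limit, consisting of a tuple $P^*$ and the law of a pair $(g,u^*)$ with $g$ standard Gaussian. By (9), $P^*(u^*)=P(g)$ almost surely. Lemma 3 gives $P^*=P\circ B$ with $B$ real and invertible, and (R2) gives $Bu^*=g$ almost surely. Along the convergent subsequence, uniform integrability yields
$$\frac1p\sum_j|B\widehat u_j-g_j|^2\to0 .$$
Since $G^TG/p\to I$, it follows that $\|\widehat\Pi-\Pi\|_F\to0$. This holds for every joint limit, which proves (a).

**Parts (b) and (c).** Put $K=d$ for (b) and $K=d-1$ for (c). In both cases $n=O(p^{K+1})$.

*Step 1: rows with the same low-order moments.* We construct a closed ball $O\subset\mathbb R^d$ and a diffeomorphism $\iota$, defined near $O$, such that $\iota(O)\cap O=\emptyset$ and
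$$P_k(\iota(g))=P_k(g)\qquad(g\in O,\ 1\le k\le K). \tag{10}$$

If $K=d-1$, work near a point where $(P_1,\ldots,P_K)$ has maximal rank. The constant rank theorem gives coordinates in which this map does not depend on the last coordinate. Let $\iota$ be a small translation in that coordinate, and take $O$ small enough.

If $K=d$, the map $(P_1,\ldots,P_d)$ is finite by (R1). Its value at a generic real point is therefore not a critical value of the complex map. The corresponding system of equations has no solutions at infinity, again by (R1). By Bézout's theorem it has exactly $d!$ distinct complex solutions. This number is even, and nonreal solutions occur in conjugate pairs. There is thus a second real solution, and the inverse function theorem gives $\iota$.

*Step 2: an experiment with independent rows.* Consider the auxiliary experiment in which the data $D_j$ have law $\mathbb Q_{g_j/\sqrt p}$. Use $\mathbb Q_0$ instead when $|g_j|>\sqrt p/2$. The pairs $(g_j,D_j)$ are independent.

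By (6) and (10), uniformly for $g\in O$ and large $p$,
$$\mathrm{KL}(\mathbb Q_{g/\sqrt p},\mathbb Q_{\iota(g)/\sqrt p})\le Cnp^{-K-1}\le C_1 .$$
Every test between these two laws has error probabilities summing to at least $e^{-C_1}/2$. Choose $\delta>0$ less than half the distance between $O$ and $\iota(O)$, and integrate this bound over $O$. The Gaussian density and the absolute Jacobian determinant of $\iota$ are bounded below on the relevant compact sets. Hence every estimate of $g_j$ from $D_j$ has error at least $\delta$ with probability at least some $c_1>0$, independent of $p$. Equivalently,
$$\mathbb E\inf_{x\in\mathbb R^d}\Pr(|g_j-x|\ge\delta\mid D_j)\ge c_1 .$$

Now let $\widehat g_1,\ldots,\widehat g_p$ be any estimates based on all the data, and let $L=\#\{j:|\widehat g_j-g_j|\ge\delta\}$. The rows are independent given the data, so $\mathbb Ee^{-L}\le(1-c_1/2)^p$. Therefore
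$$\Pr(L\le c_1p/4)\le e^{-c_1p/4}. \tag{11}$$

*Step 3: from rows to the subspace.* Define
$$\mathcal E=\{\|G^TG/p-I\|_F\le p^{-d-2}\}.$$
We have $\Pr(\mathcal E)\ge p^{-C}$ for large $p$. Indeed, in the Bartlett decomposition of $G^TG$, the entries of the triangular factor are independent, and their densities are bounded below near the corresponding entries of $\sqrt p\,I$.

Write $\widehat\Pi=\widehat\gamma\widehat\gamma^T$ with orthonormal columns. Suppose that $\mathcal E$ holds and $\|\widehat\Pi-\Pi\|_F\le\epsilon$. Then
$$\|G-\sqrt p\,\widehat\gamma B\|_F\le2\epsilon\sqrt p,\qquad B=\widehat\gamma^TG/\sqrt p,\qquad\|B\|_{\rm op}\le2 .$$
Replace $B$ by a nearest member $B_0$ of a fixed finite $\epsilon$-net in Frobenius norm. The rows of $\sqrt p\,\widehat\gamma B_0$ then have $L\le9\epsilon^2p/\delta^2$.

Choose $\epsilon$ so that $9\epsilon^2/\delta^2\le c_1/4$. By (11) and a union bound over the net, the auxiliary experiment satisfies
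$$\Pr(\|\widehat\Pi-\Pi\|_F\le\epsilon\mid\mathcal E)\le C_\epsilon\,p^Ce^{-c_1p/4}\to0. \tag{12}$$

*Step 4: returning to the original experiment.* Conditioning on $\mathcal E$ leaves the law of $\gamma$ unchanged, since $\gamma$ is independent of $G^TG$. On $\mathcal E$,
$$\|\gamma-G/\sqrt p\|_F\le Cp^{-d-2}.$$
Also, $\max_j|\gamma_j|\le1/4$ with probability tending to one. When both conditions hold, (7) bounds the divergence between the original and auxiliary data laws, given $G$, by $Cnp^{-2d-4}\to0$. Pinsker's inequality transfers (12) to the original experiment. ∎
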